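# How Much Can Local Clustering Achieve? Exact Rates for Image Denoising from Local Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Local clustering estimates the intensity of a pixel by splitting the intensities around it into two groups. The split uses the histogram of the neighborhood and ignores the positions of the pixels. We ask how accurate any rule based on this information can be. For piecewise Lipschitz $n\times n$ images at a fixed noise level, the local mean and median have mean squared error of order $n^{-2/3}$. We determine the best order over all rules and all neighborhood shapes. It is $n^{-6/7}$ for symmetric noise of known variance, $n^{-4/5}$ for normal noise of unknown variance, $n^{-10/13}$ for unknown symmetric noise, and $n^{-2/3}$ for unknown centered noise. Explicit filters attain these orders, whereas no choice among the usual cluster means improves on $n^{-2/3}$. When the noise variance is known, the means and variances of two concentric neighborhoods give the order $n^{-1}$, which no estimator can improve.

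## 1 Introduction

Images from medicine, manufacturing and remote sensing are usually denoised before they are compared or monitored. Averaging nearby pixels removes noise, but it also blurs the edges on which the later analysis depends. Jump regression analysis (Qiu, 2005) studies this conflict by treating an image as a surface with discontinuities.

Basak and Mukherjee (2024) detect the edges first and smooth over ellipses that avoid them. Near an edge they switch to the local clustering of Mukherjee and Qiu (2015). That step splits the neighboring intensities at the threshold maximizing the ratio of between-group to within-group variability, and averages over the group containing the central pixel. They motivate the combination by observing that clustering alone does poorly in heavy noise. There are two possible reasons for this. The rule may use the local histogram inefficiently, or the histogram may not contain enough information.

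Many other filters use only a local histogram and the central value. Examples are the median, trimmed means, and the filters of Lee (1980) and Yaroslavsky (1985); see also Kass and Solomon (2010). Their risks have been studied one filter at a time. Arias-Castro and Donoho (2009) prove that the local mean and median both have worst-case mean squared error of order $n^{-2/3}$. They obtain $n^{-6/7}$ with a median of block medians, which uses the positions of the pixels. Arias-Castro, Salmon and Willett (2012) show that Yaroslavsky's filter is optimal at low noise levels and loses its advantage when the noise is comparable to the jump. The optimal order $n^{-1}$ is known to be attainable, at least up to logarithms, by wavelet and patch based methods. We know of no earlier lower bound for all histogram rules, and of no such rule proved to beat $n^{-2/3}$ at a fixed noise level.

Another line of work treats a histogram as a mixture. The method of moments for mixtures is due to Pearson (1894), and Tabatabai and Mitchell (1984) fit two grey levels to three local moments in order to locate edges. Haris, Tziritas and Orphanoudakis (1994) test a window for homogeneity before fitting two classes to it. From $m$ independent observations, a two-component normal mixture can be estimated at rate $m^{-1/6}$ with known variance (Heinrich and Kahn, 2018) and $m^{-1/8}$ with unknown variance (Wu and Yang, 2020). Identifiability under symmetric noise is studied by Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007). We use these ideas. A filter must in addition decide which level belongs to the central pixel, and it must keep the accuracy $m^{-1/2}$ away from edges. A lower bound must hold on average over the pixels of one image, for a window of any shape.

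Our objective is to find the exact limits of histogram based denoising. Both reasons given above turn out to apply. Cluster means are inefficient, and one histogram is insufficient for faint edges. A second histogram at twice the scale is enough to reach the optimal order.

Section 2 describes the model and the filters. Section 3 states their optimality, and Section 4 compares them with clustering and with monotone filters. Section 5 concludes. All proofs are in the Appendix.

## 2 Proposed Methodology

We observe
$$z_x=f(x)+\epsilon_x,\qquad x\in\{(i/n,j/n):1\le i,j\le n\},$$
where the $\epsilon_x$ are independent with common law $G$. To set the image border aside, we measure the error over the pixels of $\Omega_0=[1/4,3/4]^2$:
$$\mathrm{MSE}=n^{-2}\sum_{x\in\Omega_0}E\big(\hat f(x)-f(x)\big)^2 .$$

Fix $L\ge10$. The class $\mathcal F$ consists of the functions $f:[0,1]^2\to[-1,1]$ for which there are a closed set $J$ (the jump location curves) and a set $S$ of at most $L$ singular points with the following properties.

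**(A1)** $|f(u)-f(u')|\le L|u-u'|$ whenever the segment $[u,u']$ misses $J$.

**(A2)** For $0<s\le1$, the set $J$ is covered by at most $L/s$ discs of radius $s$.

**(A3)** For each $y\in J\cap[1/8,7/8]^2$ there are levels $a_-,a_+\in[-1,1]$ and a unit vector $\nu$ such that $|f(u)-a_\pm|\le L|u-y|$ whenever
$$\pm\langle u-y,\nu\rangle>L|u-y|^2\quad\text{and}\quad L|u-y|\le\min\{1,\operatorname{dist}(y,S)\}.$$

These hold for some $L$ if $f$ has bounded first derivatives off finitely many $C^2$ arcs that meet at nonzero angles. Corners and junctions are allowed, and so are arbitrarily small jumps.

Fix $\sigma>0$. Let $\mathcal G_\infty$ be the set of noise laws with mean zero and $E\epsilon^{40}\le(10\sigma)^{40}$. We use four subclasses, each containing $N(0,\sigma^2)$:

- $\mathcal G_3$, the symmetric laws with variance $\sigma^2$;
- $\mathcal G_4$, the normal laws;
- $\mathcal G_5$, the symmetric laws;
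- $\mathcal V$, the laws with variance $\sigma^2$.

A *window* is any set $W\subset\mathbb Z^2\cap(-n/4,n/4)^2$ containing $0$. The *histogram* $H_x$ is the unordered list of the values $z_{x+u/n}$, $u\in W$, without binning. A *histogram filter* is an estimator
$$\hat f(x)=\Psi(z_x,H_x),$$
where $W$ and the measurable function $\Psi$ are the same at all pixels. They may depend on $n$, $L$ and $\sigma$.

### 2.1 The histogram near an edge

Suppose that the central pixel has level $a$, and that a fraction $p<1/2$ of its window has level $a+\Delta$. The histogram then resembles a sample from
$$Y=a+\Delta B_p+\epsilon,\qquad B_p\sim\text{Bernoulli}(p).\tag{1}$$
Put
$$\tau=1-2p,\quad \beta=p\Delta,\quad t=\tau\Delta,\quad v=p(1-p)\Delta^2,\quad w=vt .$$
Here $\beta$ is the bias of the local mean. Since $v=\beta(\beta+t)$, and $\beta$ has the sign of $t$,
$$|\beta|=b(v,|t|),\qquad\text{where } b(v,t)=\tfrac12\big(\sqrt{t^2+4v}-t\big).\tag{2}$$
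Since $\Delta^2=t^2+4v$, the cumulants of $\Delta B_p$ of orders $2,3,4,5$ are
$$v,\qquad w,\qquad v(t^2-2v),\qquad w(t^2-8v).\tag{3}$$
Cumulants add under convolution. We can therefore estimate $\beta$ from those orders at which the noise cumulant is known, and subtract it from the local mean.

### 2.2 Local smoothing with one window

Let $K$ be a fixed convex body in the unit disc, symmetric about $0$, such as a disc, a square or an ellipse. Take $W=rK\cap\mathbb Z^2$. Let $\bar z$ and $\hat\kappa_j$ be the mean and the cumulants of the empirical distribution of $H_x$, and write $\hat w=\hat\kappa_3$. For the class $\mathcal G_k$, put $\omega=r^{-1/k}$ and proceed as follows.

| $k$ | The window is declared mixed if | In that case $\hat v>0$ is the solution of |
|---|---|---|
| 3 | $\hat\kappa_2-\sigma^2\ge\omega^2$ | $v=\hat\kappa_2-\sigma^2$ |
| 4 | $\lvert\hat w\rvert\ge\omega^3$ | $\hat w^2/v-2v^2=\hat\kappa_4$ |
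| 5 | $\lvert\hat w\rvert\ge\omega^3$ | $\hat w^2/v^2-8v=\hat\kappa_5/\hat w$ |

The last two left sides decrease from $+\infty$ to $-\infty$ on $v>0$, so $\hat v$ is well defined. With $\operatorname{sgn}0=1$, set
$$\hat\beta=\operatorname{sgn}(\hat w)\,b(\hat v,|\hat w|/\hat v)$$
if the window is declared mixed, and $\hat\beta=0$ otherwise. The estimate $\hat f_k(x)$ is $\bar z-\hat\beta$, clipped to $[-1,1]$. For $k=\infty$ we take $\hat\beta=0$.

### 2.3 Local smoothing with two windows

Now let the noise lie in $\mathcal V$, and let a star denote quantities for the window $2rK\cap\mathbb Z^2$. The two window means differ by $\delta=(p^*-p)\Delta$, and
$$v^*-v=|\delta|\,(|t|-|\delta|).\tag{4}$$
Thus $t$ can be recovered without a third moment.

Put $\hat\delta=\bar z^*-\bar z$ and $\hat v=\max(\hat\kappa_2-\sigma^2,0)$. Let $\hat t$ be the point of $[0,16|\hat\delta|]$ nearest to
$$|\hat\delta|+(\hat\kappa_2^*-\hat\kappa_2)/|\hat\delta|,$$
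with $\hat t=0$ if $\hat\delta=0$. Declare the window mixed if $\max(\hat v,|\hat\delta|)\ge r^{-3/4}$. In that case set $\hat\beta=\operatorname{sgn}(\hat\delta)\,b(\hat v,\hat t)$, and otherwise set $\hat\beta=0$. The estimate $\hat f_2(x)$ is again $\bar z-\hat\beta$, clipped to $[-1,1]$. We call this the case $k=2$, with $\omega=r^{-1/2}$.

### 2.4 Selection of parameters and computational efficiency

Unless stated otherwise, $r=n^{k/(3k-2)}$, which means $n^{1/3}$ for $k=\infty$. Each filter needs at most five local power sums and the root of at most one cubic. For square windows the sums come from cumulative sum tables, so the number of operations per pixel does not depend on $r$.

## 3 Statistical Properties

For a noise class $\mathcal G$, let
$$R_n(\mathcal G)=\inf_{W,\Psi}\ \sup_{f\in\mathcal F,\ G\in\mathcal G}\mathrm{MSE}$$
be the best worst-case error of a histogram filter. Throughout, $n$ is large, and $c,C>0$ depend only on $L,\sigma,K$ and $k$.

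**Theorem 1:** *We have*
$$R_n(\mathcal G_3)\asymp n^{-6/7},\quad R_n(\mathcal G_4)\asymp n^{-4/5},\quad R_n(\mathcal G_5)\asymp n^{-10/13},\quad R_n(\mathcal G_\infty)\asymp n^{-2/3},$$
*and $\hat f_k$ attains the order for $\mathcal G_k$. The first lower bound holds even if the noise is known to be $N(0,\sigma^2)$. Moreover, $R_n(\mathcal V)=n^{-2/3+o(1)}$.*

The four orders are $n^{-2k/(3k-2)}$, where $k$ is the highest order of cumulant that the filter needs. Informally, a jump $\Delta$ contributes about $\Delta^k$ to that cumulant, which is measured with error $1/r$. Jumps of size $r^{-1/k}$ therefore cannot be corrected, and they affect a fraction $r/n$ of the pixels. Balancing $r^{1-2/k}/n$ against the variance $r^{-2}$ gives the result.

**Theorem 2:**

*(a) The two-window filter $\hat f_2$ has $\mathrm{MSE}\le C/n$ for all $f\in\mathcal F$ and $G\in\mathcal V$.*

*(b) The one-window filter $\hat f_3$ with $r=\sqrt n$ has $\mathrm{MSE}\le C/n$ for all $G\in\mathcal G_3$ and all $f\in\mathcal F$ that satisfy (A3) with $|a_+-a_-|\ge1/L$.*

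*In both settings, every estimator has worst-case MSE at least $c/n$.*

Thus, when only the variance of the noise is known, a second resolution raises the best exponent from $2/3$ to $1$. Part (b) shows that for $\mathcal G_3$ the loss from using one window is due to faint edges.

**Remark:** The clustering split commutes with rescaling of the intensities. Any histogram filter with this property has worst-case MSE at least $cn^{-4/5}$, even under $N(0,\sigma^2)$ noise. Indeed, the lower bound for $\mathcal G_4$ uses only constant images, steps, and normal noise with standard deviation between $\sigma$ and $10\sigma$. All of these can be rescaled to noise level $\sigma$.

## 4 Comparison with Competing Methods

Let $\bar z_1$ and $\bar z_2$ be the two cluster means at the threshold maximizing the ratio of between-group to within-group variability in $H_x$. Local clustering with equal weights returns one of them, or returns $\bar z$ if it finds no edge. The median and the trimmed means belong to a second family, in which raising a neighboring intensity never lowers the output.

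**Theorem 3:** *Let the noise be $N(0,\sigma^2)$, and consider a histogram filter with any window.*

*(a) If its output is always one of $\bar z,\bar z_1,\bar z_2$, then $\sup_{\mathcal F}\mathrm{MSE}\ge cn^{-2/3}$.*

*(b) If its output is nondecreasing in each non-central intensity, then $\sup_{\mathcal F}\mathrm{MSE}\ge c(n\log n)^{-2/3}$.*

Both bounds are proved with steps whose height depends only on $\sigma$. By (a), neither a better test for an edge nor a better assignment of the central pixel improves the order of clustering. Part (b) extends the lower bound of Arias-Castro and Donoho (2009) for normal noise from the median to all monotone rules, up to a logarithm. It also shows that a filter attaining $n^{-6/7}$ must sometimes darken its output when a neighbor becomes brighter.

## 5 Concluding Remarks

We have determined how well an image can be denoised from one local histogram, and how the answer depends on what is known about the noise. The results support the use of several resolutions, and show that two are enough when the noise variance is known.

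The lower bounds concern windows that do not depend on the data. They do not cover patch similarity weights or the complete procedure of Basak and Mukherjee (2024), which uses positions through its edge detector and its weights. The upper bounds use the curvature condition in (A3), which that paper does not assume. Our filters select the majority level, so they may round corners and erase thin lines. Corners do not affect the order of the MSE over $\mathcal F$, but they matter visually. All results here are asymptotic, and we have not studied finite-sample performance. Natural next steps are the optimal two-window rates when the variance is unknown, and the extension to 3-D images.

## Appendix

### A.1 Upper bounds

Put $h=r/n$. In all cases $r\le\sqrt n$, so $h\le1/r$ and $h^2\le1/n$.

**Lemma 1:** *Let a line pass at distance $sh$ from $x$, where $0<s\le3$. Let $p$ and $p^*$ be the fractions of the areas of $x+hK$ and $x+2hK$ beyond the line. Then $\tau\ge s/3$. If $p>0$, then $\tau\le16(p^*-p)$.*

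**Proof.** Project the uniform law on $K$ onto the normal of the line. The resulting density $\psi$ is even, is supported in $[-1,1]$, and is concave on its support. It is therefore nonincreasing on $[0,1]$, which gives $\tau=2\int_0^s\psi\ge\min(1,s)\ge s/3$.

If $p>0$, then $s$ lies in the support, and $\psi(u)\ge(1-u/s)\psi(0)$ on $[0,s]$. Hence $p^*-p=\int_{s/2}^s\psi\ge s\psi(0)/8\ge\tau/16$. ∎

**Lemma 2:** *Let $k\in\{2,3,4,5\}$, with noise in $\mathcal V$ if $k=2$ and in $\mathcal G_k$ otherwise. Let $|\Delta|\le2$, and let $p,p^*$ be as in Lemma 1. Suppose that each empirical mean and cumulant used by the filter is within $\zeta/r$ of its value under (1), with $p^*$ in place of $p$ for the larger window. Suppose that $1\le\zeta\le c_1/\omega$, where $c_1\le1/2$ is a small constant. Then*
$$|\hat\beta-\beta|\le C\zeta\Big(\omega\tau^{-1/3}+\frac1{r\tau}\Big).\tag{5}$$
*If $k=3$ and $|\Delta|\ge1/L$, then (5) holds with $r^{-1/2}$ in place of $\omega$.*

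**Proof.** We use $1/r=\omega^k$, $v\le1$, $|t|\le2$, and
$$\beta^2\le v,\qquad \tau|\beta|^3\le|w|.\tag{6}$$

*One window, not declared mixed.* We have $v\le2\zeta\omega^2$ if $k=3$, and $|w|\le2\zeta\omega^3$ if $k=4,5$. Since $\hat\beta=0$, (6) gives (5).

*One window, declared mixed.* We first show that
$$|\sqrt{\hat v}-\sqrt v|\le C\zeta\omega.\tag{7}$$
This is immediate for $k=3$. For $k=4,5$ we have $|\hat w-w|\le\zeta\omega|\hat w|$, so $w\ne0$ and $|\log(\hat w/w)|\le2\zeta\omega$.

Let $V(u,w)$ be the positive root of $w^2/V-2V^2=u$ if $k=4$, and of $w^2/V^2-8V=u$ if $k=5$. Then $\hat v=V(\hat u,\hat w)$, where $\hat u$ is the right side in the table. By (3), $v=V(u,w)$ for the corresponding population value $u$. Implicit differentiation gives $0\le\partial\log V/\partial\log|w|\le2$. Hence $\tilde v=V(u,\hat w)$ satisfies $|\sqrt{\tilde v}-\sqrt v|\le C\zeta\omega$.

Both terms on the left of each equation decrease in $V$. For $k=4$ this gives
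$$2|\hat v^2-\tilde v^2|\le|\hat u-u|\le\zeta\omega^4 .$$
For $k=5$ we have $|u|=|t^2-8v|\le8$, and it gives
$$8|\hat v-\tilde v|\le|\hat u-u|\le(1+|u|)\zeta\omega^5/|\hat w|\le9\zeta\omega^2 .$$
This proves (7).

Now let $g(s)=b(1,s)$, so that $0<g\le1$ and $g'=-g/\sqrt{s^2+4}$ for $s\ge0$. By (2),
$$|\beta|=\lambda\, g(\mu^3/\lambda^3),\qquad \lambda=\sqrt v,\quad \mu=|w|^{1/3},$$
where the right side extends continuously by $0$ to $\lambda=0$. The same formula gives $|\hat\beta|$ in terms of $\hat v$ and $\hat w$. With $s=\mu^3/\lambda^3$, its partial derivatives are $g-3sg'$ and $3s^{2/3}g'$, which are bounded by $4$ and $3$ in absolute value. Therefore
$$\big||\hat\beta|-|\beta|\big|\le4|\sqrt{\hat v}-\sqrt v|+3|\hat w-w|^{1/3}\le C\zeta\omega .$$
If $\hat\beta$ and $\beta$ have opposite signs, we must add $2|\beta|$. In that case $|w|\le|\hat w-w|\le\zeta\omega^3$, and (6) gives (5).

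*Two windows.* If $\beta=0$, then $v=0$ and $|\hat\beta|\le\sqrt{\hat v}\le\zeta\omega$. Otherwise Lemma 1 gives
$$|t|\le16|\delta|,\qquad |\beta|\le8|\delta|/\tau.\tag{8}$$
If the window is not declared mixed, then $v$ and $|\delta|$ are at most $3\zeta r^{-3/4}$. Hence $|\beta|^3\le8v|\delta|/\tau\le72\zeta^2\omega^3/\tau$, which gives (5).

Suppose that it is declared mixed, and put $\xi=2\zeta/r\le1$. The estimates of $\delta$ and $v^*-v$ have error at most $\xi$. If $|\delta|\le2\sqrt\xi$, then both $|t|$ and $\hat t$ are at most $48\sqrt\xi$. Otherwise $|\hat\delta|\ge\sqrt\xi$. By (4), $|v^*-v|\le2|\delta|$, so the unclipped estimate of $|t|$ has error at most $\xi+3\xi/|\hat\delta|\le4\sqrt\xi$. By (8), clipping adds at most $16\xi$. In both cases $\big|\hat t-|t|\big|\le48\sqrt\xi$.

The function $b$ is 1-Lipschitz in $\sqrt v$ and in $t$, so $\big||\hat\beta|-|\beta|\big|\le C\zeta\omega$. Opposite signs force $|\delta|\le\xi$, and then $|\beta|\le16\zeta/(r\tau)$ by (8). This proves (5).

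*The case $k=3$, $|\Delta|\ge1/L$.* If the window is not declared mixed, then $|\beta|\le2Lv\le4L\zeta r^{-2/3}$. Otherwise put $\hat t=|\hat w|/\hat v$, so that
$$\big|\hat t-|t|\big|\le3\zeta/(r\hat v)\le3\zeta\omega .$$
For $t'$ between $|t|$ and $\hat t$, and $c_1$ small, we have $t'^2+4\hat v\ge\Delta^2/2$. Hence $|\partial_tb(\hat v,t')|\le2\hat v/(t'^2+4\hat v)\le C\hat v$. It follows that $\big||\hat\beta|-|\beta|\big|\le C\zeta/r+\sqrt{\zeta/r}$. Opposite signs force $\zeta/r\ge|w|\ge\tau|\beta|/(2L^2)$. These bounds give the last assertion. ∎

**Proof of the upper bounds in Theorems 1 and 2.** Call a pixel of $\Omega_0$ *flat* if its distance from $J$ exceeds $2h$. By (A2), there are at most $2L/h$ points of $J$ such that each non-flat pixel $x$ is within $3h$ of one of them. Assign one such point $y$ to $x$. Let $d/n$ be the distance from $x$ to the line through $y$ normal to the vector $\nu$ of (A3). Then $d\le3r$. For each integer $j$, at most $Cr/h=Cn$ pixels have $j\le d<j+1$.

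Call $x$ *exceptional* if $d\le25L$ or $\operatorname{dist}(y,S)<5Lh$. There are at most $C(n+r^2)\le Cn$ such pixels. Because of the clipping, they contribute at most $C/n$ to the MSE. Call the remaining non-flat pixels *regular*.

We attach a model (1) to each flat or regular pixel. For a flat pixel take $a=f(x)$ and $\Delta=0$. By (A1), $f$ is within $2Lh$ of $a$ on both windows.

For a regular pixel, let $a$ be the level in (A3) on the side of $x$, and let $a+\Delta$ be the other level. Take $p,p^*$ from Lemma 1 with $s=d/r$. Both windows lie within $5h$ of $y$. On them, $f$ is within $5Lh$ of the appropriate level, except within distance $25Lh^2\le25L/n$ of the line. That strip contains $O(r)$ window pixels and does not contain $x$.

The number of lattice points in a convex set of diameter $O(r)$ differs from its area by $O(r)$. It follows that, at flat and regular pixels, the expected empirical moments of orders $1$ to $5$ in either window are within $C/r$ of the moments under (1). Let $\eta$ be the largest absolute difference between one of these empirical moments and its value under (1). Rosenthal's inequality and the bound on $E\epsilon^{40}$ give
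$$E\eta^8\le Cr^{-8}.$$
Cumulants are polynomials in moments. When $\eta\le1$, their errors are therefore at most $C_1\eta$, for a constant $C_1\ge1$.

All the thresholds for declaring a window mixed are at least $r^{-3/4}$. At a flat pixel such a declaration requires $\eta\ge cr^{-3/4}$, which has probability at most $Cr^{-2}$. Otherwise the error is at most $\eta$. Flat pixels thus contribute at most $Cr^{-2}$. For $k=\infty$, the other pixels contribute at most $Cr/n$, and the bound $Cn^{-2/3}$ follows. It also applies to $\mathcal V\subset\mathcal G_\infty$.

Let $k$ be finite and $x$ regular. Put $\zeta=1+C_1r\eta$, so that $E\zeta^8\le C$. The event $\zeta>c_1/\omega$ has probability at most $C\omega^8$. Outside it $\eta\le1$, Lemma 2 applies, and
$$|\hat f_k(x)-f(x)|\le\eta+|\hat\beta-\beta|+5Lh .$$
Since $\tau\ge d/(3r)$,
$$E\big(\hat f_k(x)-f(x)\big)^2\le C\big(\omega^2(r/d)^{2/3}+d^{-2}\big).$$
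Summing over unit intervals of $d$ between $25L$ and $3r$ gives
$$\mathrm{MSE}\le C\Big(r^{-2}+\frac{r\omega^2+1}{n}\Big).$$
With $r=n^{k/(3k-2)}$ this is at most $Cn^{-2k/(3k-2)}$.

For Theorem 2(b), the last assertion of Lemma 2 and the inequality $\omega^8\le1/r$ allow us to replace $\omega^2$ by $1/r$. With $r=\sqrt n$ the bound is $C/n$. ∎

### A.2 Lower bounds

Fix a histogram filter and a noise class. Let $R$ be its worst-case MSE, and put $m=|W|-1$. We write TV for total variation distance and $Z,Z'$ for independent standard normal variables.

We use the two-point inequality. If two laws of the data have $\mathrm{TV}\le1/2$ and targets $a$ and $a'$, then the two mean squared errors of any estimator sum to at least $(a-a')^2/4$. Applying this to the constant images $0$ and $\min(1,\sigma)/\sqrt{m+1}$, with $N(0,\sigma^2)$ noise, gives
$$R\ge c/(m+1).\tag{9}$$
We may therefore assume that $m$ exceeds any fixed constant.

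Let $\rho(p;a,\Delta,G)$ be the mean squared error at a pixel of level $a$ when $pm$ of the other window pixels have level $a+\Delta$ and the rest have level $a$. For a histogram filter it does not depend on their positions. Put $I=[0.1,0.2]$ and $I'=[0.3,0.4]$.

**Lemma 3:** *There is a probability measure $\pi$ on $I\cap m^{-1}\mathbb Z$, depending only on $W$ and $n$, such that*
$$\int\rho(p;a,\Delta,G)\,\pi(dp)\le CnR/\sqrt m$$
*for all $a,a+\Delta\in[-1,1]$ and all $G$ in the noise class. There is likewise such a measure $\pi'$ on $I'\cap m^{-1}\mathbb Z$.*

**Proof.** For a uniformly random unit vector $\nu$ and distinct $u,u'\in W$,
$$P\big(|\langle u-u',\nu\rangle|\le1\big)\le1/|u-u'| .$$
Also $\sum_{u'\ne u}|u-u'|^{-1}\le C\sqrt m$, because $W\subset\mathbb Z^2$. Hence we can fix $\nu$ such that the projections $\langle u,\nu\rangle$ are distinct and at most $Cm^{3/2}$ pairs of them are within distance $1$. Cutting an interval of length $\ell$ into unit pieces and using the Cauchy–Schwarz inequality, we see that it contains at most $C\sqrt{\ell+1}\,m^{3/4}$ projections.

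Replacing $\nu$ by $-\nu$ if necessary, assume that at least $m/2$ projections are positive. For $s\ge0$ let
$$p(s)=m^{-1}\#\{u\in W:\langle u,\nu\rangle>s\}.$$
The set $\{s:p(s)\in I\}$ is an interval containing at least $m/10-1$ projections. Its length is therefore at least $c\sqrt m$.

Consider the image $f(x)=a+\Delta\mathbf 1\{\langle x,\nu\rangle>s_0\}$, which lies in $\mathcal F$. A pixel with $s(x)=n(s_0-\langle x,\nu\rangle)\ge0$ has mean squared error $\rho(p(s(x));a,\Delta,G)$. Choose $s_0$ so that the midline of the strip $\{x:p(s(x))\in I\}$ passes through the center of $\Omega_0$. The strip then contains at least $cn\sqrt m$ pixels of $\Omega_0$. Let $\pi$ be the distribution of $p(s(x))$ over these pixels. Their errors sum to at most $n^2R$, which proves the claim. The same argument applies to $I'$. ∎

A window contains a fixed number of pixels from each side, so its histogram is not that of an independent sample from (1). The next lemma removes this difficulty. It is a two-component version of Theorem 1.2 of Han and Niles-Weed (2024), and the proof follows their expansion.

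**Lemma 4:** *Let $D=\chi^2(P_1\|P_0)\le1/20$ and $0<p\le1/2$. Take $m$ independent variables, $pm$ with law $P_1$ and the rest with law $P_0$, and let $\mathbb P$ be the law of a uniformly random rearrangement. With $\bar P=(1-p)P_0+pP_1$, we have $\chi^2(\mathbb P\|\bar P^{\otimes m})\le8D$.*

**Proof.** Put $\psi=(dP_1-dP_0)/d\bar P$. Under $\bar P$ it has mean zero and $E\psi^2\le2D$. Also $dP_i/d\bar P=1+(i-p)\psi$. Let $y_1,\dots,y_m$ be the coefficients $i-p$ of the $m$ variables, and let $s_l$ be their $l$th elementary symmetric polynomial. Expanding the likelihood ratio into orthogonal products gives
$$\chi^2(\mathbb P\|\bar P^{\otimes m})=\sum_{l=1}^m s_l^2\binom ml^{-1}(E\psi^2)^l .$$
Since $\sum y_j=0$ and $|y_j|\le1$, the AM–GM inequality gives $\prod_j|1+y_ju|^2\le(1+|u|^2)^m$ for complex $u$. Cauchy's estimate on the circle $|u|^2=l/m$ then yields $s_l^2\le(em/l)^l\le e^l\binom ml$. The sum is at most $\sum_{l\ge1}(2eD)^l\le8D$. ∎

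We apply this with $P_i$ the law of $a+i\Delta+\epsilon$. If $\epsilon$ is the sum of $\sigma_1Z$ and an independent variable, the data processing inequality gives $D\le\exp(\Delta^2/\sigma_1^2)-1$.

The last lemma is the standard moment matching bound; see Wu and Yang (2020).

**Lemma 5:** *Let $k\ge2$. Suppose that $X$ and $X'$ are independent of $Z$ and have the same first $k-1$ moments, and that their $j$th absolute moments are at most $M^j\sqrt{j!}$ for all $j$. For $\lambda$ small in terms of $M$, the $\chi^2$ divergence between the laws of $Z+\lambda X$ and $Z+\lambda X'$ is at most $C_{M,k}\lambda^{2k}$.*

**Proof.** Subtract the common mean, which at most doubles $M$. In terms of the normal density $\phi$ and the Hermite polynomials $\mathrm{He}_j$, the first density is
$$\phi(y)\,Ee^{\lambda Xy-\lambda^2X^2/2}=\phi(y)\sum_j\lambda^jEX^j\,\mathrm{He}_j(y)/j! .$$
By Jensen's inequality, the second is at least $\phi(y)e^{-\lambda^2EX'^2/2}$. Orthogonality bounds the divergence by $C\sum_{j\ge k}\lambda^{2j}(EX^j-EX'^j)^2/j!$, which is at most $C_{M,k}\lambda^{2k}$. ∎

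**Proof of the lower bounds in Theorem 1.** We first treat $\mathcal G_k$ for $k=3,4,5$, together with $\mathcal V$, for which $k\ge4$ is an arbitrary fixed integer. Put $\lambda=c_0m^{-1/(2k)}$, with $c_0$ a small constant. For a parameter $\theta=(\gamma,\alpha,g)$, take
$$a=\lambda\alpha,\qquad\Delta=\lambda\gamma,\qquad\epsilon=\sigma_1Z+\lambda X_g,$$
and write $\rho(p;\theta)$ for the resulting error. The variable $X_g$ is specified below, and $\sigma_1=\sigma$ except in case (iv).

Given $(p,p')\in I\times I'$, we construct a map $\theta\mapsto\theta'$ such that
$$\alpha+\gamma B_p+X_g\quad\text{and}\quad\alpha'+\gamma'B_{p'}+X_{g'}\tag{10}$$
have the same first $k-1$ cumulants. The map is defined on a box $Q_0$ in which $1\le\gamma\le2$, $0\le\alpha\le1$, and each coordinate of $g$ ranges over a unit interval. We always take $\alpha'=\alpha+p\gamma-p'\gamma'$, which matches the means. Write $\Gamma_j=\kappa_j(\gamma B_p)-\kappa_j(\gamma'B_{p'})$, where $\kappa_j$ denotes the $j$th cumulant.

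(i) For $\mathcal G_3$, take $X_g=0$, with no parameter $g$. Choose $\gamma'<0$ so that $\Gamma_2=0$.

(ii) For $\mathcal G_4$, take $X_g=\sqrt{g_2}\,Z'$. Choose $\gamma'>0$ so that $\Gamma_3=0$, and put $g_2'=g_2+\Gamma_2$.

(iii) For $\mathcal G_5$, take $X_g=\sqrt{g_2}\,Z'+g_4^{1/4}U$, with $U$ an independent fair sign. Its second and fourth cumulants are $g_2+\sqrt{g_4}$ and $-2g_4$. Choose $\gamma'$ as in (ii), and put
$$g_4'=g_4-\Gamma_4/2,\qquad g_2'=g_2+\sqrt{g_4}-\sqrt{g_4'}+\Gamma_2 .$$
The $\Gamma_j$ are bounded. In (ii) and (iii) we can therefore place the intervals for $g_4$ and then $g_2$ far enough to the right that $g_4'$ and $g_2'$ are positive.

(iv) For $\mathcal V$, let $g=(g_3,\dots,g_{k-1})$. Choose $\gamma'$ as in (i), and put $g_j'=g_j+\Gamma_j$. To construct $X_g$, add a small combination of the Legendre polynomials of degrees $3,\dots,k-1$ to the uniform density on $[-1,1]$. This preserves the mean and the variance, and moves the cumulants of orders $3,\dots,k-1$ through an open set. After scaling by a large constant $M$, we obtain, for all $g$ in any prescribed bounded box, a centered variable $X_g$ in $[-M,M]$ with variance $M^2/3$ and $\kappa_j(X_g)=\kappa_j(X_0)+g_j$. Take $\sigma_1^2=\sigma^2-\lambda^2M^2/3$.

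In each case the ratio $\gamma'/\gamma$ depends only on $(p,p')$, and its absolute value is bounded above and away from zero. In the order $\gamma,\alpha,g$ (with $g_4$ before $g_2$ in (iii)), every later coordinate is shifted by a function of earlier ones. The map is thus injective, with Jacobian $|\gamma'/\gamma|\ge c$. One bounded box $Q$, independent of $p,p'$ and $m$, contains $Q_0$ and all its images; in (ii) and (iii) we take it with $g\ge0$. For small $c_0$, every $\theta\in Q$ gives admissible levels and an admissible noise law.

Next, $|\alpha'-\alpha|\ge c$. In (i) and (iv) this holds because $\gamma'<0$. In (ii) and (iii),
$$\alpha'-\alpha=\gamma\,\kappa_3(B_p)^{1/3}\big(q(p)-q(p')\big),\qquad q(p)^3=\frac{p^2}{(1-p)(1-2p)} .$$
The function $q$ is strictly increasing on $(0,1/2)$, and $I,I'$ are disjoint compact intervals, so the claim follows.

Now compare the inputs of the filter under $(p,\theta)$ and $(p',\theta')$. The input is a function of the central value and of a random rearrangement of the other $m$ values, and these two are independent. Each law of the central value is within $C\lambda$ of $N(0,\sigma_1^2)$ in TV. By Lemma 4, replacing each rearranged sample by an independent sample from (1) costs at most $C\lambda$. By (10), Lemma 5 and Pinsker's inequality, the two independent samples are within $C\sqrt m\,\lambda^k=Cc_0^k$ of each other. For small $c_0$ the total is at most $1/2$. Hence
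$$\rho(p;\theta)+\rho(p';\theta')\ge c\lambda^2 .$$
Integrating over $Q_0$ and changing variables in the second term gives
$$\int_Q\big(\rho(p;\theta)+\rho(p';\theta)\big)\,d\theta\ge c\lambda^2 .$$
For fixed $\theta$, the levels and the noise law do not depend on $p$ or $p'$. We may therefore integrate against $\pi(dp)\pi'(dp')$ and apply Lemma 3. This gives $R\ge c\sqrt m\,\lambda^2/n$. Together with (9),
$$R\ge c\max\big(m^{-1},\ m^{1/2-1/k}/n\big)\ge c\,n^{-2k/(3k-2)} .$$
Case (i) used only $N(0,\sigma^2)$ noise. For $\mathcal V$ the bound holds for every $k$, which gives the exponent $2/3$.

It remains to treat $\mathcal G_\infty$. Fix a small constant $\Delta>0$, and let $p\in I$. Compare a step with $a=0$ and $N(0,\sigma^2)$ noise against the constant image $p\Delta$ with noise $\sigma Z+\Delta(B_p-p)$. By Lemma 4 and the comparison of central values above, the two inputs have $\mathrm{TV}\le C\Delta\le1/2$. In the constant image all pixels have the same mean squared error, which is at most $5R$. Hence $\rho(p;0,\Delta,N(0,\sigma^2))\ge c-5R$. By Lemma 3, either $R\ge c$ or $R\ge c\sqrt m/n$. With (9), this gives $R\ge cn^{-2/3}$. ∎

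**Proof of the lower bound in Theorem 2.** This is the classical bound for Lipschitz images (Korostelev and Tsybakov, 1993). Divide $\Omega_0$ into about $n$ equal squares. On each square, independently with probability $1/2$, place a pyramid of height $cn^{-1/2}$. These images belong to both classes, with $J$ empty. Adding one pyramid changes the vector of true intensities by a small constant in Euclidean norm. Under $N(0,\sigma^2)$ noise, the two-point inequality on each square gives an average MSE of at least $cn/n^2$. ∎

**Proof of Theorem 3.** We use steps with $a=0$ and $p\in I$.

(a) Take $\Delta=\min(1,\sigma/100)$. Let $M_1$ and $M_4$ be the empirical absolute central moments of orders $1$ and $4$ in the window. For large $m$, Chebyshev's inequality shows that with probability at least $1/2$,
$$\Delta/20\le\bar z\le\Delta/4,\qquad M_1\ge\sigma/2,\qquad M_4\le16\sigma^4 .$$
Let $e_1\le e_2$ be the distances of the two cluster means from $\bar z$. The between-group variance is $e_1e_2$, and the clustering threshold maximizes it, since the total variance is fixed. Splitting at $\bar z$ gives a between-group variance of at least $M_1^2$, so $e_1e_2\ge M_1^2$. The farther cluster has weight $e_1/(e_1+e_2)\ge e_1/(2e_2)$, so $e_1e_2^3\le2M_4$. Therefore
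$$e_1^2\ge M_1^6/(2M_4)\ge\sigma^2/2048 .$$
All three candidates are then at distance at least $\Delta/20$ from the true value $0$. Hence $\rho\ge c$, and Lemma 3 with (9) gives $R\ge cn^{-2/3}$.

(b) Measure intensities in units of $\sigma$. Fix $\Delta>0$ so small that the step is admissible and Lemma 4 gives $\mathrm{TV}\le1/10$. Put $A=2\sqrt{\log m}$ and $\mu=1/(100A)$. Let $\Phi$ be the normal distribution function. For large $m$ and $|y|\le A$,
$$\Phi(y)-\Phi(y-\mu)\le\mu e^{A\mu}\phi(y)\le\frac{e^{-3/2}}{10A}\,\phi(y)\le p\big(\Phi(y)-\Phi(y-\Delta)\big).$$
The last inequality follows by integrating $\phi$ over $[y-1/A,y]$. Thus the distribution function $F$ of (1) satisfies $F(y)\le\Phi(y-\mu)$ on $[-A,A]$.

If $X\sim N(\mu,1)$, then $F^{-1}(\Phi(X-\mu))$ has law $F$, and it is at least $X$ whenever $|X|\le A$. For $m$ independent copies, this last condition holds simultaneously with probability $1-o(1)$. The central values, with laws $N(0,1)$ and $N(\mu,1)$, can be coupled to agree with probability $1-o(1)$. Monotonicity and Lemma 4 now give, for large $m$,
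$$P_{\text{step}}(\Psi\ge\mu/2)\ge P_{f\equiv\mu}(\Psi\ge\mu/2)-1/4 .$$
If the probability on the right is at most $1/2$, the constant image gives $R\ge c\mu^2\ge c/\log n$. Otherwise $\rho\ge\mu^2/16$ for every $p\in I$, and Lemma 3 gives $R\ge c\sqrt m/(n\log n)$. With (9), in either case $R\ge c(n\log n)^{-2/3}$. ∎
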